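# Hardness of the Maximum Common Induced Subgraph Problem for Almost Isomorphic Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract** We study the Maximum Common Induced Subgraph Problem (**MCIS**) on pairs of $n$-vertex graphs that become isomorphic when few vertices are deleted. For every $\varepsilon\in(0,1/2]$ there is $c>0$ for which two cases are NP-hard to distinguish, under randomized reductions. In the first, a common induced subgraph contains all but an $n^{-c}$ fraction of the vertices and edges. In the second, no common induced subgraph has more than $n^{\varepsilon}$ vertices, and no bijection preserves more than an $\varepsilon$ fraction of the edges. We obtain $c=\Omega(\varepsilon^3/\log(1/\varepsilon))$ and show that $c>\varepsilon$ would collapse the polynomial hierarchy. Unless NP $\subseteq$ BPP, it follows that no polynomial-time dual bound for the **MCIS** is, in the worst case, much better than the trivial bound $n$, and that graph edit distance cannot be approximated within some fixed power of $n$.

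**Keywords** Maximum Common Induced Subgraph · Robust Graph Isomorphism · Hardness of Approximation · Dual Bounds · Maximum Clique

## 1 Introduction

Two structures are often compared by measuring the largest part that their graphs share, for instance in Chemistry (Raymond and Willett, 2002) and in video retrieval (Shearer et al, 2001). This leads to the **MCIS**:

> **Input:** graphs $G$ and $H$.
>
> **Goal:** compute $\operatorname{mcis}(G,H)$, the largest order of a graph that occurs as an induced subgraph of both.

A second measure counts edges. If both graphs have $n$ vertices and $m$ edges, their **overlap** $\operatorname{ovl}(G,H)$ is the largest fraction of the edges of $G$ that a bijection maps to edges of $H$. Their **edit distance** is the least number of vertex pairs whose adjacency a bijection fails to preserve. It equals $2m(1-\operatorname{ovl}(G,H))$.

In their polyhedral study of the **MCIS**, Piva and de Souza (2012) found several families of facets, observed that the resulting cuts did not repay their cost, and called for stronger inequalities. They also asked what distinguishes the **MCIS** from the general Clique problem. A modest goal for a relaxation is to certify that two graphs with almost nothing in common are not almost isomorphic. We show that even this is intractable, although the analogous task for Clique is easy.

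The standard hardness results for the **MCIS** come from Clique, by taking $H$ complete (Kann, 1992). They exclude the ratio $n^{1-\varepsilon}$ (Håstad, 1999) and, under a quasi-polynomial hypothesis, the ratio $n/2^{(\log n)^{3/4+\varepsilon}}$ (Khot and Ponnuswami, 2006). In those instances the optimum is always $o(n)$. At the other extreme, whether the optimum equals $n$ can be decided in quasi-polynomial time (Babai, 2016). Other work treats parameterized complexity (Abu-Khzam et al, 2017) and random inputs (Gamarnik et al, 2026).

The closest earlier result we know is that of O'Donnell et al (2014) on *robust graph isomorphism*. Assuming Feige's hypothesis on random 3XOR, they showed that overlap $1-\varepsilon$ cannot be distinguished from overlap $1-\varepsilon_0$, for one small constant $\varepsilon_0$. Arvind et al (2012) showed that edit distance is NP-hard to approximate within any constant.

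In this work we prove the following.

**Theorem 1** *There is $c_0>0$ with the following property. Let $0<\varepsilon\le1/2$ and $c=c_0\varepsilon^3/\log(1/\varepsilon)$. Given two graphs, each with $n$ vertices and $m\ge n^{2-\varepsilon}$ edges, it is NP-hard under randomized reductions to distinguish:*

- *Yes: some common induced subgraph has at least $(1-n^{-c})n$ vertices and at least $(1-n^{-c})m$ edges;*
- *No: $\operatorname{mcis}(G,H)\le n^{\varepsilon}$ and $\operatorname{ovl}(G,H)\le\varepsilon$.*

**Theorem 2** *Let $0<\varepsilon<1/3$. Unless NP has randomized quasi-polynomial-time algorithms, no polynomial-time algorithm distinguishes $\operatorname{mcis}(G,H)\ge(1-o(1))n$ from $\operatorname{mcis}(G,H)\le2^{(\log n)^{2/3+\varepsilon}}$ for $n$-vertex graphs.*

For robust graph isomorphism, Theorem 1 replaces an average-case hypothesis by NP-hardness and widens the gap to $1-o(1)$ against $\varepsilon$.

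Several ingredients are borrowed. Comparing a linear system with its homogeneous version is an idea of Cai et al (1992), also used by O'Donnell et al. We recall the power-sum argument of Section 3.1 from OpenAI's work on the closest vector and nearest codeword problems (OpenAI, 2026). We prove it in full and claim no novelty for it. The test of Section 4.1 follows Samorodnitsky and Trevisan (2000), Khot (2001), and Håstad and Wigderson (2003). Tests are sampled as in Zuckerman (1996). Our contribution is the pair of graphs built from these tests, and the proof that arbitrary vertex maps between them, which need not respect any linear structure, perform badly.

Section 2 collects the tools. Section 3 produces almost satisfiable linear systems, and Section 4 turns them into graphs. Section 5 completes the proofs and discusses their limits and consequences. Section 6 concludes.

## 2 Basic definitions

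Logarithms are binary. "With high probability" means with probability $1-o(1)$ as the input grows.

*Graph Theory and Probability.* By Turán's theorem, a graph on $s\ge2\alpha$ vertices with independence number at most $\alpha$ has at least $s^2/(4\alpha)$ edges. We use the Chernoff and Hoeffding bounds. We also use McDiarmid's inequality: if changing any one of $h$ independent variables changes $Y$ by at most $d$, then $\Pr[Y\ge\mathbb EY+x]\le\exp(-2x^2/(hd^2))$.

*Algebra.* Let $F$ be a finite field of characteristic 2 and put $\psi(z)=(-1)^{\operatorname{Tr}z}$. Every function $A:F^h\to\{\pm1\}$ has a Fourier expansion $A(x)=\sum_\alpha\hat A(\alpha)\psi(\langle\alpha,x\rangle)$, with $\sum_\alpha\hat A(\alpha)^2=1$.

The order of vanishing at a point of $F$ extends from $F(X)$ to a valuation on its algebraic closure. A nonzero element of degree at most $h$ over $F(X)$ has rational valuation with denominator at most $h$, because two terms of its minimal equation must have equal valuation.

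*Complexity.* A *randomized reduction* maps a 3SAT formula in polynomial time to an instance that, with high probability, is a Yes instance if the formula is satisfiable and a No instance otherwise.

A *3LIN system* is a list of equations $z_1+z_2+z_3=\beta$ over $\mathbb F_2$. Equations may be repeated, and so may variables within an equation. The *value* of the system is the largest fraction of equations satisfied by one assignment. We use two published results.

**Fact A** (linear PCPs of proximity; Ben-Sasson et al, 2006) *There are a constant $d$ and a polynomial-time algorithm with the following behavior. Given a nonempty affine subspace $\mathcal T\subseteq\mathbb F_2^L$, it lists checks on a vector $t\in\mathbb F_2^L$ and auxiliary bits $z$. Each check is a system of affine equations in at most $d$ bits. If $t\in\mathcal T$, some $z$ passes all checks. If $t$ has Hamming distance at least $L/10$ from $\mathcal T$, every $z$ fails at least a $1/d$ fraction of them.*

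This is their constant-query verifier applied to linear circuits. The affine case follows by translation.

For the second result, consider the following game on a 3LIN system. A referee draws $u$ independent uniform pairs, each consisting of an equation and one of its three positions. The first player sees the equations and returns, for each, three bits with the required sum. The second sees only the variables in the chosen positions and returns a bit for each. They win if they agree in all chosen positions. If the system has value at most $1-\gamma$, a single round is won with probability at most $1-\gamma/3$.

**Fact B** (parallel repetition; Raz, 1998) *For every $\gamma>0$ there is $\kappa>0$ such that, on systems of value at most $1-\gamma$, the players win with probability at most $2^{-\kappa u}$.*

## 3 Linear Equation Model

Let $\Phi$ be a 3SAT formula with fewer than $M$ variables and fewer than $M$ clauses, each clause having three distinct variables.

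### 3.1 Sparse Solutions

Put $g=M^3$ and $J=4Mg^3$. Choose a field $E$ of characteristic 2 and distinct elements $a_i\in E$, one for each variable $i$. Let $P$ be the set of remaining elements. We take $|E|$ polynomial in $M$, with $|P|>2(g+1)MJ$.

The *types* are the symbol $0$ and the pairs $(C,\beta)$, where $\beta$ is one of the seven assignments satisfying the clause $C$. For every type $\tau$, $p\in P$ and $w\in E$ there is a variable $y_{\tau pw}\in\mathbb F_2$. Let $\mathcal P_j$ be the space of functions on $P$ given by polynomials over $E$ of degree at most $Mj$. The model reads:

$$\sum_w y_{0pw}=1\qquad\forall p,\tag{1}$$

$$y_{0pw}=\sum_\beta y_{(C,\beta)pw}\qquad\forall C,p,w,\tag{2}$$

$$\Big(p\mapsto\sum_w y_{\tau pw}w^j\Big)\in\mathcal P_j\qquad\forall\tau,\ 0\le j\le J,\tag{3}$$

$$\Big(p\mapsto\sum_w y_{(C,\beta)pw}\Big(\frac{w-\beta_i}{p-a_i}\Big)^j\Big)\in\mathcal P_j\qquad\forall(C,\beta),\ i\in C,\ 0\le j\le J.\tag{4}$$

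Here $0^0=1$. These conditions amount to polynomially many affine equations over $\mathbb F_2$. The *weight* of $y$ is its number of ones.

**Proposition 1** *If $\Phi$ is satisfiable, (1)–(4) has a solution of weight at most $M|P|$. Otherwise every solution has weight greater than $g|P|/2$.*

*Proof* Given a satisfying assignment $x$, interpolate a polynomial $f$ of degree less than $M$ with $f(a_i)=x_i$. Set $y_{\tau pw}=1$ exactly when $w=f(p)$ and $\tau$ is $0$ or of the form $(C,x|_C)$. This is a solution of the required weight.

Conversely, take a solution of weight at most $g|P|/2$, and put $S_\tau(p)=\{w:y_{\tau pw}=1\}$. The set $P'$ of points with $\sum_\tau|S_\tau(p)|\le g$ has size at least $|P|/2>(g+1)MJ$. Let $\mu_{\tau,j}\in E[X]$ be the polynomials in (3). We recover a satisfying assignment in three steps.

**Step 1.** We show that for each $\tau$ there are a set $R_\tau$ of at most $g$ elements of $\overline{E(X)}$ and nonzero coefficients $c_{\tau,\alpha}$ with

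$$\mu_{\tau,j}=\sum_{\alpha\in R_\tau}c_{\tau,\alpha}\,\alpha^j\qquad(0\le j\le J).\tag{5}$$

Drop the index $\tau$, and let $h=\max_{p\in P'}|S(p)|$ be attained at $p_0$. If $h=0$, every $\mu_j$ vanishes on $P'$ and hence identically, so take $R=\emptyset$.

Otherwise $\Delta=\det(\mu_{i+l})_{0\le i,l<h}$ is nonzero, because $\Delta(p_0)$ is the square of a Vandermonde determinant. Thus there is a unique monic polynomial $\Gamma(Y)=\sum_{l\le h}\Gamma_lY^l$ over $E(X)$ with

$$\sum_l\Gamma_l\,\mu_{i+l}=0\tag{6}$$

for $0\le i<h$. At $p_0$ it specializes to $\prod_{w\in S(p_0)}(Y-w)$, so it has $h$ distinct roots. Let $R$ be their set.

For $h\le i\le J-h$, consider the determinant with rows $(\mu_{i'},\dots,\mu_{i'+h})$, where $i'\in\{0,\dots,h-1,i\}$. At each point of $P'$ the matrix has rank at most $h$. The determinant has degree at most $(g+1)MJ$, so it is identically zero. Hence (6) holds for all $i\le J-h$, and solving this recurrence gives (5). The coefficients are nonzero because $\Delta$ is their product times a squared Vandermonde determinant.

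**Step 2.** For each variable $i$, fix one extension $v_i$ of the order of vanishing at $a_i$. We show that

$$v_i(\alpha-\beta_i)\ge1\qquad\text{whenever }\alpha\in R_{(C,\beta)}\text{ and }i\in C.\tag{7}$$

Let $h=|R_{(C,\beta)}|$ and $\zeta_\alpha=(\alpha-\beta_i)/(X-a_i)$. Let $\nu_j$ be the polynomials in (4). The identity $(X-a_i)^j\nu_j=\sum_l\binom jl(-\beta_i)^{j-l}\mu_l$ holds on $P$, and therefore holds between polynomials. So $\nu_j=\sum_\alpha c_\alpha\zeta_\alpha^j$ for $j\le J$.

Put $L_\alpha(Y)=\prod_{\alpha'\ne\alpha}(Y-\zeta_{\alpha'})$ and $d_\alpha=c_\alpha L_\alpha(\zeta_\alpha)$. Then

$$\prod_\alpha d_\alpha=\det(\nu_{j+l})_{0\le j,l<h}$$

is a nonzero polynomial of degree at most $Mg^2$.

Suppose that $\min_\alpha v_i(\zeta_\alpha)=-\theta<0$. Then $\theta\ge1/g$, and all coefficients $L_{\alpha,l}$ of $L_\alpha$ have valuation at least $-h\theta$. For $j\le J-h$ we have $d_\alpha\zeta_\alpha^j=\sum_lL_{\alpha,l}\nu_{j+l}$, and so $v_i(d_\alpha\zeta_\alpha^j)\ge-h\theta$. Use $j=J-h$ for a root attaining the minimum and $j=0$ for the others. This gives

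$$v_i\Big(\prod_\alpha d_\alpha\Big)\ge(J-h-h^2)\theta>Mg^2,$$

which contradicts the degree bound. Thus every $v_i(\zeta_\alpha)$ is nonnegative, proving (7).

**Step 3.** By (1), $\mu_{0,0}=1$, so there is some $\alpha\in R_0$. Set $x_i=1$ if $v_i(\alpha-1)>0$, and $x_i=0$ otherwise.

For a clause $C$, (2) gives $\mu_{0,j}=\sum_\beta\mu_{(C,\beta),j}$ for all $j\le J$. At most $8g\le J$ distinct roots occur in these identities, and their Vandermonde vectors are independent. Hence $\alpha\in R_{(C,\beta)}$ for some $\beta$. By (7), $x|_C=\beta$, so $x$ satisfies $C$. $\square$

### 3.2 Short Equations

**Proposition 2** *There are constants $c_1,\gamma>0$ and a randomized reduction from $\Phi$ to a 3LIN system with $N\ge M$ equations. Its value is at least $1-N^{-c_1}$ if $\Phi$ is satisfiable and at most $1-\gamma$ otherwise.*

*Proof* If (1)–(4) has no solution, output $M$ copies each of $z+z+z=0$ and $z+z+z=1$.

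Otherwise let $N_0$ be its number of variables and put $L=100N_0$. Draw $L$ independent sets of variables, including each variable with probability $2/(g|P|)$. Let $t_i(y)$ be the sum of $y$ over the $i$-th set. Let $\mathcal T$ be the image of the solution space under $y\mapsto t(y)$.

If $\Phi$ is satisfiable, the sparse solution has $\Pr[t_i(y)=1]\le2/M^2$. By Markov's inequality, with high probability $\mathcal T$ contains a vector of weight at most $L/M$. If $\Phi$ is unsatisfiable, every solution has $\Pr[t_i(y)=1]\ge(1-e^{-2})/2>0.43$. By Hoeffding's bound and a union bound over at most $2^{N_0}$ solutions, with high probability every vector in $\mathcal T$ has weight at least $0.3L$.

Apply Fact A to $\mathcal T$. Using new auxiliary variables, replace each check by a bounded nonempty list of 3LIN equations that can be satisfied exactly when the check passes. Add the equations $t_i+t_i+t_i=0$, and duplicate equations so that the two groups have the same size.

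In the satisfiable case at most a $1/M$ fraction of the equations need fail, and $N$ is polynomial in $M$. In the unsatisfiable case, either $t$ has weight at least $0.2L$ or it is at distance at least $0.1L$ from $\mathcal T$. Either way a constant fraction of the equations fails. $\square$

## 4 Theoretical Study of the Reduction

Fix a system satisfying one of the two conclusions of Proposition 2. We call these the *Yes case* and the *No case*.

Let $k$ be a power of two with $k_0\le k\le(\log N)^{O(1)}$, where $k_0$ is a large absolute constant. Let $F$ be the field with $q=k^2$ elements. Choose $u=O(k^2\log k)$ so that $2^{-\kappa u}\le q^{-2k^2}$ in Fact B.

### 4.1 Samples

Regard $F^{3u}$ as a sequence of $u$ triples, and let $\mathcal N$ be the subspace of vectors that are constant on each triple. Then $\mathcal N^\perp$ consists of the vectors whose triples each sum to zero. For a sequence $W$ of $u$ equations with right-hand sides $\beta_j$, let $\rho(W)\in F^{3u}$ have the triples $(\beta_j,0,0)$.

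A *sample* is drawn as follows:

1. Draw the second player's question $U$ in the game of Section 2.
2. Conditionally on $U$, draw $k$ independent sequences of equations $W_1,\dots,W_k$, together with their chosen positions. Let $\iota_j:F^u\to F^{3u}$ place a vector in the positions chosen for $W_j$.
3. Draw independent uniform vectors $x_1,\dots,x_k\in F^u$ and $y_1,\dots,y_k\in F^{3u}$.

Each *cell* $(i,j)\in[k]^2$ receives a *question* and an *offset*:

$$\xi_{ij}=(W_j,\ \iota_jx_i+y_j+\mathcal N),\qquad o_{ij}=\langle\iota_jx_i,\rho(W_j)\rangle.$$

Every question is uniformly distributed on a set $\Xi$ of size $Q=N^uq^{2u}$. A *table* is a function $\Xi\to F$. Let $\mathcal A\subseteq F^{k\times k}$ be the space of matrices with entries of the form $\alpha_i+\alpha'_j$. It has dimension $2k-1$.

An assignment $X$ of the system defines a table by

$$f_X(W,z+\mathcal N)=\langle z,X_W+\rho(W)\rangle$$

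when $X$ satisfies all the equations of $W$, and by $0$ otherwise. Here $X_W$ lists the values in the $3u$ positions. The table is well defined because $X_W+\rho(W)\in\mathcal N^\perp$. If $X$ satisfies all $ku$ equations of a sample, then

$$f_X(\xi_{ij})+o_{ij}=\langle x_i,X_U\rangle+\langle y_j,X_{W_j}+\rho(W_j)\rangle,\tag{8}$$

and this matrix belongs to $\mathcal A$. In the No case, by contrast, no tables can favor any particular matrix by much.

**Proposition 3** *In the No case, let $f_{ij}$ be arbitrary tables and put $Z_{ij}=f_{ij}(\xi_{ij})+o_{ij}$. Then $\Pr[Z=z]\le2q^{-k^2}$ for every $z\in F^{k\times k}$.*

*Proof* By Fourier inversion, it suffices to show that

$$\Big|\mathbb E\,\psi\Big(\sum\lambda_{ij}Z_{ij}\Big)\Big|\le q^{-k^2}$$

for every nonzero matrix $(\lambda_{ij})$. By symmetry assume $\lambda:=\lambda_{11}\ne0$. Fix everything except $x=x_1$ and $y=y_1$, and write $W,\iota$ for $W_1,\iota_1$. The character factors as

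$$A(x)\,B(y)\,C_W(\iota x+y)\,\psi(\lambda\langle\iota x,\rho(W)\rangle),$$

where:

- $A$ is the product over the cells with $j\ge2$, and does not involve $W$ or $\iota$;
- $B$ is the product over the cells $(i,1)$ with $i\ge2$; and
- $C_W(z)=\psi(\lambda f_{11}(W,z+\mathcal N))$, whose Fourier support lies in $\mathcal N^\perp$.

Its average over $x$ and $y$ is $\sum_\alpha\hat C_W(\alpha)\hat B(\alpha)\hat A\big(\iota^{\mathsf T}(\alpha+\lambda\rho(W))\big)$. By Cauchy–Schwarz, the square of this average is at most

$$\sum_\alpha\hat C_W(\alpha)^2\,\hat A\big(\iota^{\mathsf T}(\alpha+\lambda\rho(W))\big)^2.\tag{9}$$

We turn (9) into a strategy for the game. The first player draws $\alpha$ with probability $\hat C_W(\alpha)^2$ and forms $\alpha/\lambda+\rho(W)$, whose triples have the required sums. The second player privately draws the data defining $A$, which are independent of $(W,\iota)$ given $U$. This player then draws $\zeta$ with probability $\hat A(\zeta)^2$ and forms $\zeta/\lambda$. Both obtain bits by applying a fixed $\mathbb F_2$-linear map $F\to\mathbb F_2$ that sends $1$ to $1$.

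The winning probability is at least the expectation of (9). By Fact B it is at most $q^{-2k^2}$. Jensen's inequality completes the proof. $\square$

Two consequences will be needed. First,

$$\Pr[Z\in\mathcal A]\le q^{2k-k^2}\le q^{-k^2/2}.\tag{10}$$

Second, the probability that $Z$ agrees with some member of $\mathcal A$ in at least $6k$ cells is at most $q^{2k}\binom{k^2}{6k}q^{-6k}\le q^{-k}$. Therefore

$$\mathbb E\max_{a\in\mathcal A}\big|\{(i,j):Z_{ij}=a_{ij}\}\big|\le7k.\tag{11}$$

### 4.2 The Two Graphs

A *test* is a sequence of $\ell=k\lceil\log N\rceil$ independent samples. Its *roles* are the $T=\ell k^2$ elements of $[\ell]\times[k]^2$. A test $r$ has a question $\xi_t(r)$ in each role $t$, and an offset vector $o(r)\in F^T$.

Put $\mathcal C=\mathcal A^\ell$ and call its elements *masks*. A family of tables $f=(f_t)$, one for each role, *accepts* $r$ if $(f_t(\xi_t(r)))_t\in\mathcal C+o(r)$.

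Draw $K=q^{k^2\ell/2}$ independent tests, regarded as distinct even if their contents coincide. Put

$$D=|\mathcal C|=q^{(2k-1)\ell},\qquad n=KD,\qquad\Lambda=qQDT\lceil\log n\rceil.$$

We have $\log\Lambda=O(k^2\log k\log N)$. Thus, for an absolute constant $C_0$,

$$\log n=\Theta(k^3\log k\log N),\qquad\Lambda\le K^{C_0/k}.\tag{12}$$

We take $k_0\ge20C_0$, so that $K\ge\Lambda^{20}$.

**Proposition 4** *With high probability the tests satisfy (a), and in the No case they also satisfy (b) and (c):*

*(a) for each role $t$ and each $\xi\in\Xi$, the number of tests with $\xi_t(r)=\xi$ lies between $K/(2Q)+1$ and $2K/Q$;*

*(b) every family of tables accepts fewer than $\Lambda$ tests;*

*(c) every family of tables satisfies*

$$\sum_r\ \max_{b\in\mathcal C+o(r)}\big|\{t:b_t=f_t(\xi_t(r))\}\big|\le8TK/k.$$

*Proof* Statement (a) follows from the Chernoff bound, since each count has mean $K/Q\ge\Lambda^{19}$.

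There are $q^{TQ}\le2^\Lambda$ families of tables. By (10), a fixed family accepts a test with probability at most $1/K$. It therefore accepts $\Lambda$ tests with probability at most $1/\Lambda!$, which gives (b).

By (11), each summand in (c) has mean at most $7T/k$. The summands are independent and lie in $[0,T]$. So a fixed family violates (c) with probability at most $\exp(-2K/k^2)$, and a union bound applies. $\square$

From now on, fix tests with these properties. The vertex sets are

$$V(G)=\{(r,a):a\in\mathcal C\},\qquad V(H)=\{(r,b):b\in\mathcal C+o(r)\}.$$

For each unordered pair of distinct tests, independently, draw a symbol $\omega_{rs}$. It equals each role with probability $1/(kT)$, and equals $\bot$ with probability $1-1/k$. Both graphs use the same symbols and the same rule: $(r,a)$ and $(s,a')$ are adjacent exactly when $r\ne s$ and

$$\omega_{rs}\text{ is a role }t,\qquad\xi_t(r)=\xi_t(s),\qquad a_t=a'_t.\tag{13}$$

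Call $r$ and $s$ *linked* if the first two conditions hold. Each coordinate is uniformly distributed on every coset of $\mathcal C$. A linked pair therefore contributes exactly $D^2/q$ edges to each graph, and the graphs have the same number $m$ of edges.

By (a), the expected number of tests linked to any given test lies between $K/(2kQ)$ and $2K/(kQ)$. With high probability, all these numbers lie between $K/(3kQ)$ and $3K/(kQ)$. Writing $m_0=n^2/(kQq)$, we obtain

$$\mathbb E[2m]\le2m_0,\qquad\text{and with high probability}\quad m\ge m_0/6\ge n^2/\Lambda^2.\tag{14}$$

**Proposition 5** *In the Yes case, with high probability a common induced subgraph contains all but an $18N^{-c_1/2}$ fraction of the vertices and of the edges.*

*Proof* Let $X$ be an optimal assignment. Call a test *good* if $X$ satisfies all its $\ell ku$ equations. Each of these equations is uniformly distributed, and $\ell ku$ is polylogarithmic in $N$. By Markov's inequality over the choice of the tests, with high probability at most an $N^{-c_1/2}$ fraction of them are not good.

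For a good test $r$, the vector $h(r)=(f_X(\xi_t(r)))_t$ belongs to $\mathcal C+o(r)$ by (8). Map $(r,a)$ to $(r,a+h(r))$. Equal questions give equal coordinates of $h$, so (13) holds for two vertices exactly when it holds for their images.

The bounds on the numbers of linked tests show that at most an $18N^{-c_1/2}$ fraction of the linked pairs involve a test that is not good. $\square$

### 4.3 Vertex Mapping

A solution of the **MCIS** may move vertices from one test to another, and within a test it need not be a translation. The random symbols deal with the first difficulty. For the second, we restrict attention to vertices of $G$ that have the same mask. Among these vertices the last condition of (13) always holds.

**Proposition 6** *In the No case, with high probability $\operatorname{mcis}(G,H)\le\Lambda^4$.*

*Proof* Put $h=\Lambda^2$. A *configuration* consists of a mask $a$, a set of $h$ tests, and an image $(r^*,b(r))\in V(H)$ for the vertex $(r,a)$ of each of these tests. We require one of two conditions:

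- (I) $r^*=r$ for all $h$ tests;
- (II) the $2h$ tests $r$ and $r^*$ are all distinct.

There are at most $n^{2h}$ configurations.

Every isomorphism between induced subgraphs of order at least $4D^2h$ contains a configuration. Indeed, at least $4Dh$ vertices of its domain share a mask. If $h$ of them have $r^*=r$, we obtain (I). Otherwise at least $(2D+1)h$ have $r^*\ne r$, and we select among these greedily. Selecting $r$ removes at most $2D$ candidates whose image lies in test $r$ or $r^*$, and at most one further candidate, whose own test is $r^*$. This gives (II).

Since $4D^2h\le\Lambda^4$, it remains to show that with high probability no configuration is an isomorphism. Fix a configuration.

**Case (I).** Say that $r$ and $s$ *conflict* if some role $t$ has $\xi_t(r)=\xi_t(s)$ and $b(r)_t\ne b(s)_t$. On a set of tests without conflicts, the vectors $b(r)$ define tables that accept every test of the set. By (b), such a set has fewer than $\Lambda$ members. Turán's theorem gives at least $h^2/(4\Lambda)$ conflicting pairs.

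For each such pair fix a role that witnesses the conflict. If $\omega_{rs}$ is that role, an edge of $G$ is mapped to a non-edge of $H$. These events are independent, and each has probability $1/(kT)$.

**Case (II).** Fix any role $t$. Since $Q\le\Lambda$, at least $h^2/(4\Lambda)$ pairs satisfy $\xi_t(r)=\xi_t(s)$. If such a pair has $\omega_{rs}=t$ and $\omega_{r^*s^*}=\bot$, an edge is again mapped to a non-edge. These events involve disjoint sets of symbols, and each has probability at least $1/(2kT)$.

In both cases the configuration is an isomorphism with probability at most

$$\exp\Big(-\frac{h^2}{8kT\Lambda}\Big)=\exp\Big(-\frac{h\Lambda}{8kT}\Big)\le n^{-3h}.$$

A union bound completes the proof. $\square$

### 4.4 Edge Mapping

A bijection could preserve many edges without being an isomorphism on any large set, so the overlap needs a separate argument. Once more, fixing a mask turns the map into a family of tables.

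**Proposition 7** *In the No case, with high probability $\operatorname{ovl}(G,H)\le60/k$.*

*Proof* Fix a bijection $\varphi:V(G)\to V(H)$. Let $Y$ count the ordered pairs that are adjacent in $G$ and have adjacent images. We first bound the mean of $Y$ over the symbols.

Consider an ordered pair with tests $r\ne s$ whose images have tests $r^*\ne s^*$. No other pair can contribute. There are three cases.

**Case 1:** $\{r^*,s^*\}\ne\{r,s\}$. The two relevant symbols are independent, and the images are adjacent with probability at most $1/k$. By (14), these pairs contribute at most $2m_0/k$.

**Case 2:** $(r^*,s^*)=(s,r)$. The first vertex determines the test of the second. Hence there are at most $nD\le m_0/k$ such pairs.

**Case 3:** $(r^*,s^*)=(r,s)$. For a role $t$, a question $\xi$ and values $\alpha,\beta\in F$, let $n_{t\xi\alpha\beta}$ count the vertices $(r,a)$ whose image has the form $(r,b)$ and which satisfy

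$$\xi_t(r)=\xi,\qquad a_t=\alpha,\qquad b_t=\beta.$$

By (a), $\sum_\beta n_{t\xi\alpha\beta}\le2n/(Qq)$. By (13), the contribution of this case is at most

$$\frac1{kT}\sum_{t,\xi,\alpha,\beta}n_{t\xi\alpha\beta}^2\ \le\ \frac{2n}{kTQq}\sum_{t,\xi,\alpha}\max_\beta n_{t\xi\alpha\beta}.\tag{15}$$

Let $\sigma_t(\xi,\alpha)$ be a maximizing value of $\beta$. The last sum counts the pairs formed by a role $t$ and a vertex $(r,a)$, with image $(r,b)$, such that $b_t=\sigma_t(\xi_t(r),a_t)$. For each fixed mask $a$, the functions $\xi\mapsto\sigma_t(\xi,a_t)$ form a family of tables. Applying (c) to each of the $D$ masks bounds the sum by $8Tn/k$. So (15) is at most $16m_0/k$.

Altogether, $\mathbb EY\le19m_0/k$. There are at most $K^2/2$ symbols, and changing one changes $Y$ by at most $4D^2$. Since $m_0/k\ge n^2/\Lambda$, McDiarmid's inequality gives

$$\Pr[Y\ge20m_0/k]\le\exp\Big(-\frac{n^2}{4\Lambda^2D^2}\Big)\le e^{-n\Lambda}.$$

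This is $o(1/n!)$. With high probability, therefore, every bijection preserves at most $10m_0/k$ edges. Dividing by $m\ge m_0/6$ proves the claim. $\square$

## 5 Graph Isomorphism and the Clique Problem

### 5.1 Proofs of the Theorems

*Proof of Theorem 1* Apply Proposition 2, and then the construction of Section 4 with $k$ the least power of two that is at least $\max\{k_0,60/\varepsilon,4C_0/\varepsilon\}$. By (12), $n$ is polynomial in $N$ and $\Lambda^4\le n^\varepsilon$. The construction takes polynomial time, with negligible error from sampling by random bits.

By (14), $m\ge n^{2-\varepsilon}$. Propositions 6 and 7 give the No case. In the Yes case, Proposition 5 and (12) bound the fraction lost by

$$18N^{-c_1/2}=n^{-\Omega(1/(k^3\log k))}.$$

Since $k=\Theta(1/\varepsilon)$, the exponent has the stated form. $\square$

*Proof of Theorem 2* Take $k=\Theta((\log N)^A)$ for a large constant $A$. The reduction now runs in quasi-polynomial time, and Proposition 5 gives the Yes case. By (12), $\log n\le k^{3+2/A}$ for large $N$. In the No case,

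$$\log\operatorname{mcis}(G,H)\le\frac{4C_0\log n}{k}\le4C_0(\log n)^{1-1/(3+2/A)}.$$

This is at most $(\log n)^{2/3+\varepsilon}$ when $A$ and $N$ are large enough. $\square$

The same tests would give the exponent $2/3$ for Clique, and we claim no priority for that exponent. The point of Theorem 2 is the optimum $(1-o(1))n$ in the Yes case.

### 5.2 A Limit on the Exponent

The exponent $c$ must tend to zero with $\varepsilon$. The argument adapts the interactive proof for graph non-isomorphism (Goldreich et al, 1991).

**Proposition 8** *If the distinguishing problem of Theorem 1 is NP-hard under randomized reductions for some $c>\varepsilon$, then coNP $\subseteq$ AM and the polynomial hierarchy collapses.*

*Proof* Put $h=\lfloor n^\varepsilon\rfloor+1$. A verifier secretly chooses $G$ or $H$ at random and draws a uniform sequence of $h$ distinct vertices from it. It sends their adjacency matrix to a prover, who must name the graph.

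In the No case no matrix can come from both graphs, so the prover can always succeed. In the Yes case the sequence lies in the common subgraph with probability at least $1-hn^{-c}=1-o(1)$. Conditionally on this event, the matrix has the same distribution for both graphs. The prover then succeeds with probability at most $1/2+o(1)$.

Composing with the reduction gives a constant-round interactive proof of unsatisfiability. The conclusions follow from Goldwasser and Sipser (1986) and Boppana et al (1987). $\square$

### 5.3 Dual Bounds and Distances

**Proposition 9** *Assume NP $\not\subseteq$ BPP.*

*(i) Let $\varepsilon$ and $c$ be as in Theorem 1. Every polynomial-time computable upper bound on $\operatorname{mcis}(G,H)$ is at least $n-n^{1-c}$ on infinitely many pairs of $n$-vertex graphs with $\operatorname{mcis}(G,H)\le n^\varepsilon$.*

*(ii) For some $c'>0$, neither $n-\operatorname{mcis}(G,H)$ nor the edit distance can be approximated within $n^{c'}$ in polynomial time.*

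*Proof* An upper bound is at least $n-n^{1-c}$ on every Yes instance. If (i) failed, it would distinguish the two cases of Theorem 1.

For (ii), take $\varepsilon=1/2$. In the Yes case the two quantities are at most $n^{1-c}$ and $2mn^{-c}$, respectively. In the No case they are at least $n/2$ and $m$. Any $c'<c$ works. $\square$

Statement (i) covers every relaxation of the **MCIS** polytope that can be optimized in polynomial time. The assignment constraints alone already give the bound $n$.

Clique behaves differently. Take a graph with $n$ vertices and clique number $w$. A maximal matching of non-edges leaves a clique uncovered, so it has at least $(n-w)/2$ pairs. The relaxation with $0\le y_i\le1$ and $y_i+y_j\le1$ on non-edges therefore has value at most $(n+w)/2$. It easily separates $w\le n^\varepsilon$ from $w\ge(1-o(1))n$. In particular, unless NP $\subseteq$ BPP, Theorem 1 cannot be proved with $H$ complete.

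## 6 Conclusions

Isomorphism can be decided in quasi-polynomial time. Yet when a polynomially small fraction of the vertices may be corrupted, it is NP-hard under randomized reductions to find a common induced subgraph on more than $n^\varepsilon$ vertices, or a bijection preserving more than an $\varepsilon$ fraction of the edges. Unless NP $\subseteq$ BPP, no family of valid inequalities that can be separated in polynomial time closes this gap. These are worst-case results on large constructed instances, and they do not rule out useful cuts for particular classes of graphs.

Two questions remain open. The reduction is randomized, and we do not know how to obtain Theorem 1 from P $\ne$ NP alone. Also, unless the polynomial hierarchy collapses, the best exponent $c$ lies between $\Omega(\varepsilon^3/\log(1/\varepsilon))$ and $\varepsilon$, and we have not determined it.

## References

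- Abu-Khzam FN, Bonnet É, Sikora F (2017) On the complexity of various parameterizations of common induced subgraph isomorphism. Theor Comput Sci 697; arXiv:1412.1261
- Arvind V, Köbler J, Kuhnert S, Vasudev Y (2012) Approximate graph isomorphism. In: Proc MFCS
- Babai L (2016) Graph isomorphism in quasipolynomial time. In: Proc STOC
- Ben-Sasson E, Goldreich O, Harsha P, Sudan M, Vadhan S (2006) Robust PCPs of proximity, shorter PCPs, and applications to coding. SIAM J Comput 36
- Boppana RB, Håstad J, Zachos S (1987) Does co-NP have short interactive proofs? Inf Process Lett 25
- Cai JY, Fürer M, Immerman N (1992) An optimal lower bound on the number of variables for graph identification. Combinatorica 12
- Gamarnik D, Rácz MZ, Schoenbach G (2026) Optimal hardness of online algorithms for large common induced subgraphs. arXiv:2605.03893
- Goldreich O, Micali S, Wigderson A (1991) Proofs that yield nothing but their validity. J ACM 38
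- Goldwasser S, Sipser M (1986) Private coins versus public coins in interactive proof systems. In: Proc STOC
- Håstad J (1999) Clique is hard to approximate within $n^{1-\varepsilon}$. Acta Math 182
- Håstad J, Wigderson A (2003) Simple analysis of graph tests for linearity and PCP. Random Struct Algorithms 22
- Kann V (1992) On the approximability of the maximum common subgraph problem. In: Proc STACS
- Khot S (2001) Improved inapproximability results for MaxClique, chromatic number and approximate graph coloring. In: Proc FOCS
- Khot S, Ponnuswami AK (2006) Better inapproximability results for MaxClique, chromatic number and Min-3Lin-Deletion. In: Proc ICALP
- O'Donnell R, Wright J, Wu C, Zhou Y (2014) Hardness of robust graph isomorphism, Lasserre gaps, and asymmetry of random graphs. In: Proc SODA
- OpenAI (2026) Preprint on polynomial-factor hardness of the closest vector and nearest codeword problems (cited from memory)
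- Piva B, de Souza CC (2012) Polyhedral study of the maximum common induced subgraph problem. Ann Oper Res 199
- Raymond JW, Willett P (2002) Maximum common subgraph isomorphism algorithms for the matching of chemical structures. J Comput Aided Mol Des 16
- Raz R (1998) A parallel repetition theorem. SIAM J Comput 27
- Samorodnitsky A, Trevisan L (2000) A PCP characterization of NP with optimal amortized query complexity. In: Proc STOC
- Shearer K, Bunke H, Venkatesh S (2001) Video indexing and similarity retrieval by largest common subgraph detection using decision trees. Pattern Recognit 34
- Zuckerman D (1996) On unapproximable versions of NP-complete problems. SIAM J Comput 25
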